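# A Short Proof of Global Convergence of Modified Multiplicative Updates for NMF under the Takahashi–Katayama–Takeuchi Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiplicative updates for nonnegative matrix factorization (NMF) are often modified by raising every entry to a fixed positive threshold. Takahashi, Katayama and Takeuchi gave a condition under which the modified iterates have a limit point and every limit point is stationary for the thresholded problem. For a continuous error function, the condition asks for an auxiliary function that is tangent to it and is separable and strictly convex in each factor, with continuous minimizers of sublinear growth. In this paper, we give a short, self-contained proof of their theorem. It consists of one lemma on the order of three real numbers, an invariant box, and one passage to the limit. No convergence theorem for algorithms is invoked, and no constrained subproblem is solved.

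## 1. Introduction

Nonnegative matrix factorization (NMF) approximates a nonnegative data matrix by a product of two smaller nonnegative matrices. Lee and Seung [1] computed such factors by repeatedly minimizing an auxiliary function that lies above the error function. Yang and Oja [2] extended this construction to many other error functions.

The resulting multiplicative updates can break down when entries vanish. Gillis and Glineur [3] therefore kept all entries at or above a constant $\epsilon>0$, and proved for the Euclidean error that limit points are stationary for the problem with this lower bound. Takahashi and Hibi [4] established global convergence for the Euclidean error and the I-divergence. Takahashi, Katayama and Takeuchi [5] then gave a sufficient condition for a general error function. Their proof sketch combines Zangwill's theorem [6], a boundedness lemma from [7], and two lemmas on constrained subproblems. This work was developed further in [8].

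A second approach is the block upper-bound minimization theory of Razaviyayn, Hong and Luo [9]. Zhao and Tan [10] adapted it to regularized NMF, and Hood and Schein [11] recently applied it to thresholded tensor updates. That theory assumes that the auxiliary function is jointly continuous in its two arguments, which the condition of [5] does not require.

In this paper, we prove the theorem of [5] under its own hypotheses, including the continuity of the error function, which is implicit there. The proof starts from the observation that *each updated entry lies between its old value and the unconstrained minimizer of the auxiliary function*. If the entry moves, the auxiliary function strictly decreases. If it stays, the update formula gives the Karush–Kuhn–Tucker (KKT) conditions for that entry.

## 2. NMF and Auxiliary Functions

Let $X$ be a nonnegative $m\times n$ matrix, to be approximated by $WH$, where $W$ is $m\times r$ and $H$ is $r\times n$. We write $z=(W,H)$. Let $P$ be the set of pairs whose entries are all positive. For $\epsilon>0$, let $F_\epsilon\subset P$ be the set of pairs whose entries are all at least $\epsilon$.

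The quality of the approximation is measured by an error function $D:P\to\mathbb R$, which is continuous and has first partial derivatives. Continuity is not listed among the assumptions of [5]. The argument there needs it, however, because Zangwill's theorem requires a continuous descent function. We state it explicitly and make no claim for discontinuous $D$.

The thresholded problem is

$$
\text{minimize } D(z)\quad\text{subject to } z\in F_\epsilon. \tag{1}
$$

A point $z\in F_\epsilon$ is *stationary* for (1) if it satisfies the KKT conditions

$$
\frac{\partial D}{\partial W_{ik}}(z)\ge 0,\qquad (W_{ik}-\epsilon)\frac{\partial D}{\partial W_{ik}}(z)=0\qquad\text{for all } i,k, \tag{2}
$$

$$
\frac{\partial D}{\partial H_{kj}}(z)\ge 0,\qquad (H_{kj}-\epsilon)\frac{\partial D}{\partial H_{kj}}(z)=0\qquad\text{for all } k,j. \tag{3}
$$

An *auxiliary function* of $D$ is a function $\bar D:P\times P\to\mathbb R$ such that

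$$
\bar D(z,\tilde z)\ge D(z),\qquad \bar D(z,z)=D(z)\qquad\text{for all } z,\tilde z\in P. \tag{4}
$$

A multiplicative update minimizes $\bar D(\cdot,\tilde z)$ over one factor, where $\tilde z$ is the current point. For the Euclidean error, for instance, the auxiliary function of [1] replaces $W_{ik}$ by $W_{ik}(XH^T)_{ik}/(WHH^T)_{ik}$.

## 3. Global Convergence of the Modified Updates

We recall the four assumptions of [5], with their original numbering. Each is required for every $\tilde z=(\widetilde W,\widetilde H)\in P$.

**Assumption 1** The function $\bar D(\cdot,\tilde z)$ is differentiable with respect to each $W_{ik}$. At the point $\tilde z$, this partial derivative equals that of $D$.

**Assumption 2** There is a decomposition

$$
\bar D\big((W,\widetilde H),\tilde z\big)=\sum_{i,k}u_{ik}(W_{ik},\tilde z),
$$

where each $u_{ik}(\cdot,\tilde z)$ is strictly convex on $(0,\infty)$ and has a minimizer $f_{ik}(\tilde z)$ in that interval. The functions $f_{ik}$ are continuous. For each $\epsilon>0$ there are constants $c_{ik}>0$ and $\nu_{ik}<1$ such that

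$$
f_{ik}(z)\le c_{ik}W_{ik}^{\nu_{ik}}\qquad\text{for all } z\in F_\epsilon. \tag{5}
$$

**Assumption 3** The statement of Assumption 1 holds with $H_{kj}$ in place of $W_{ik}$.

**Assumption 4** There is a decomposition

$$
\bar D\big((\widetilde W,H),\tilde z\big)=\sum_{k,j}v_{kj}(H_{kj},\tilde z),
$$

where each $v_{kj}(\cdot,\tilde z)$ is strictly convex on $(0,\infty)$ and has a minimizer $g_{kj}(\tilde z)$ in that interval. The functions $g_{kj}$ are continuous. For each $\epsilon>0$ there are constants $d_{kj}>0$ and $\mu_{kj}<1$ such that

$$
g_{kj}(z)\le d_{kj}H_{kj}^{\mu_{kj}}\qquad\text{for all } z\in F_\epsilon. \tag{6}
$$

Reference [5] also asks for explicit formulas for $f_{ik}$ and $g_{kj}$, which we do not need.

**Theorem 1** (Takahashi, Katayama and Takeuchi [5]) *Let $D$ be a continuous error function with an auxiliary function satisfying Assumptions 1–4. Let $\epsilon>0$ and $z^{(0)}\in F_\epsilon$, and define $z^{(l)}=(W^{(l)},H^{(l)})$ by*

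$$
\begin{aligned}
W^{(l+1)}_{ik}&=\max\big(\epsilon,\,f_{ik}(W^{(l)},H^{(l)})\big),\\
H^{(l+1)}_{kj}&=\max\big(\epsilon,\,g_{kj}(W^{(l+1)},H^{(l)})\big).
\end{aligned} \tag{7}
$$

*Then $\{z^{(l)}\}$ has a convergent subsequence, and every convergent subsequence tends to a stationary point of (1).*

**Proof** See Section 4. □

Let us compare the proof with the earlier general arguments.

- The route outlined in [5] identifies each update with the unique solution of a constrained subproblem. It then characterizes stationarity by these subproblems in both directions, deduces strict descent, and applies Zangwill's theorem. Below, a single lemma about three numbers does the work of the first three steps, and one limit does the work of the fourth.
- The proofs in [9, Theorem 2] and [10, Theorem 1] pass to the limit in optimality inequalities for the auxiliary function. They also extract further subsequences to show that consecutive half-steps have the same limit. Below, no limit of the auxiliary function is taken, and only the given subsequence is used.

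We have not compared our argument with the full text of [8].

The simplification lies in how the ingredients are combined, and several of them are classical. The descent chain (8) is the auxiliary function argument of [1]. Proving stationarity through fixed points is the plan of Gillis and Glineur in the Euclidean case; see [3, Theorem 2] and [12, Section 4.1]. The limit argument is of the kind used by Zangwill [6] and Meyer [13], and the comparison of consecutive terms of a subsequence appears in the proof of [9, Theorem 1]. That (5) and (6) force boundedness is due to [7]. We prove everything that we use.

## 4. Proof of Theorem 1

For $z\in F_\epsilon$, let $T_1z$ be obtained by replacing every $W_{ik}$ with $\max(\epsilon,f_{ik}(z))$ and keeping $H$. Let $T_2z$ be obtained by replacing every $H_{kj}$ with $\max(\epsilon,g_{kj}(z))$ and keeping $W$. Both maps are continuous from $F_\epsilon$ to itself, and (7) reads $z^{(l+1)}=T_2T_1z^{(l)}$.

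**Lemma 1** *Under Assumptions 1–4, every $z\in F_\epsilon$ satisfies $D(T_1z)\le D(z)$. If equality holds, then $T_1z=z$ and $z$ satisfies (2). The same is true with $T_2$ and (3) in place of $T_1$ and (2).*

**Proof** For an index pair $(i,k)$, put

$$
u=u_{ik}(\cdot,z),\qquad w=W_{ik},\qquad a=f_{ik}(z),\qquad p=\max(\epsilon,a).
$$

Since $u$ is strictly convex with minimizer $a$, it strictly decreases on $(0,a]$ and strictly increases on $[a,\infty)$. The number $p$ lies between $a$ and $w$, because either $p=a$ or $a<p=\epsilon\le w$. Hence $u(p)\le u(w)$, with equality only if $p=w$. Summing over $(i,k)$ and using (4), we obtain

$$
D(T_1z)\le\bar D(T_1z,z)\le\bar D(z,z)=D(z). \tag{8}
$$

If $D(T_1z)=D(z)$, then $u(p)=u(w)$ for every $(i,k)$. Thus $w=p=\max(\epsilon,a)$ for every $(i,k)$, so $T_1z=z$. Since $w\ge a$, we have $u'(w)\ge0$. Since $w=\epsilon$ or $w=a$, we have $(w-\epsilon)u'(w)=0$. These two relations are (2), because $u'(w)=\frac{\partial D}{\partial W_{ik}}(z)$ by Assumptions 1 and 2.

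The same argument with $v_{kj}$, $H_{kj}$ and $g_{kj}$ proves the statement for $T_2$. □

**Existence of a convergent subsequence.** All exponents in (5) and (6) are less than 1. We can therefore choose $M$, at least as large as every entry of $z^{(0)}$, such that

$$
c_{ik}\max(\epsilon^{\nu_{ik}},M^{\nu_{ik}})\le M,\qquad d_{kj}\max(\epsilon^{\mu_{kj}},M^{\mu_{kj}})\le M
$$

for all indices. Power functions are monotone, so (5) and (6) give $f_{ik}\le M$ and $g_{kj}\le M$ on the box of pairs with all entries in $[\epsilon,M]$. Hence $T_1$ and $T_2$ map this compact box into itself. The sequence stays in the box and has a convergent subsequence.

**Stationarity of the limits.** Suppose that $z^{(l_s)}\to z^*$, where $l_1<l_2<\cdots$. Then $z^*\in F_\epsilon$. By Lemma 1, $D(z^{(l)})$ is nonincreasing in $l$, so

$$
D\big(z^{(l_{s+1})}\big)\le D\big(z^{(l_s+1)}\big)=D\big(T_2T_1z^{(l_s)}\big).
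$$

Let $s\to\infty$, using the continuity of $D$, $T_1$ and $T_2$. Applying Lemma 1 twice, we get

$$
D(z^*)\le D(T_2T_1z^*)\le D(T_1z^*)\le D(z^*). \tag{9}
$$

All three inequalities are therefore equalities. By Lemma 1, the last one gives $T_1z^*=z^*$ and (2) at $z^*$. The middle one then reads $D(T_2z^*)=D(z^*)$, which gives (3) at $z^*$. Thus $z^*$ is stationary for (1), and Theorem 1 is proved. □

## 5. Conclusion

We have given an elementary proof that, for a continuous error function satisfying the condition of [5], the modified multiplicative updates have a limit point and all their limit points are stationary for the thresholded problem.

The proof also shows where each hypothesis is used. Strict convexity only ensures that $u_{ik}$ and $v_{kj}$ strictly decrease up to their minimizers and strictly increase afterwards, so this weaker property can replace it in Theorem 1. The growth bounds (5) and (6) only ensure that a limit point exists. If they are dropped and the other hypotheses are kept, every limit point is still stationary.
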